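# Second order efficient adaptive estimators of a location parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from $\theta+X$, where $X$ has an unknown symmetric distribution with Fisher information $I\le\infty$. Stone showed that a translation and scale invariant estimator can have the limit law $N(0,1/I)$ for every such distribution. We construct one that has this property and is also minimax to second order. The second order statement concerns neighborhoods of a smooth density $f_0$ in which $f^{1/2}-f_0^{1/2}$ lies in a Sobolev ball of order $\beta>1$, while $\log(f/f_0)$ and its derivative are bounded. If $-\log f_0(x)\sim a|x|^p$, the minimax value of $nI^2E(\hat\theta_n-\theta)^2-I$ is asymptotic to an explicit constant times $((\log n)^{1/p}/n)^{(2\beta-2)/(2\beta+1)}$. Our estimator attains this value, constant included, without knowing the neighborhood. If $f_0$ has polynomial tails the exponent changes, and the same estimator attains the minimax order.

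## 1. Introduction and summary of results

We observe $Y_i=\theta+X_i$, $1\le i\le n$, where the $X_i$ are independent copies of a random variable $X$ whose unknown distribution $F$ is symmetric about zero. When $F$ has an absolutely continuous density $f$, write $g=f^{1/2}$, $s=-f'/f$ and $I=Es^2(X)$. When it does not, put $I=\infty$. An estimator $T$ is *translation and scale invariant* if $T(ay_1+b,\dots,ay_n+b)=aT(y_1,\dots,y_n)+b$ for $a>0$ and all $b$.

Stone [21] constructed a nonrandomized estimator of this kind, not depending on $F$, for which

$$\mathscr L\big(n^{1/2}(\hat\theta_n-\theta)\big)\to N(0,1/I)\quad\text{for every symmetric }F. \tag{1.1}$$

Many estimators satisfy (1.1), and it does not say how quickly any of them approaches the information bound. For $I<\infty$ we measure the remaining gap by

$$\Delta_n(T,f)=\sup_\theta\big[nI^2E_\theta(T-\theta)^2-I\big]. \tag{1.2}$$

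Thus $n\Delta_n/I$ is roughly the number of observations lost in comparison with the bound, a deficiency in the sense of Hodges and Lehmann [11]. We will find out how small $\Delta_n$ can be made.

Let $f_0$ be a positive, symmetric, infinitely differentiable density. We say that $f_0$ has *light tails* if $-\log f_0(x)\sim a|x|^p$ as $|x|\to\infty$ for some $a,p>0$, and each derivative of $\log f_0$ grows at most polynomially. The normal, contaminated normal and logistic densities are examples. We say that $f_0$ has *heavy tails* if $\log f_0(x)+\gamma\log(1+|x|)$ is bounded for some $\gamma>1$, and each derivative of $\log f_0$ of positive order is bounded. The Cauchy and Student densities are examples.

Put $\hat u(\omega)=\int e^{i\omega x}u(x)\,dx$ and $\|u\|_{(\beta)}^2=(2\pi)^{-1}\int|\omega|^{2\beta}|\hat u|^2d\omega$. For $\beta>1$, $L>0$ and $\delta>0$, let $\Sigma=\Sigma(f_0,\beta,L,\delta)$ consist of the absolutely continuous symmetric densities $f$ such that

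$$\|f^{1/2}-f_0^{1/2}\|_{(\beta)}^2\le L,\qquad|\log(f/f_0)|\le\delta,\qquad|(\log(f/f_0))'|\le\delta .$$

Set $\alpha=(2\beta-2)/(2\beta+1)$.

**Theorem 1.1.** *There is a nonrandomized translation and scale invariant estimator $\hat\theta_n$, a function of the sample alone, with all of the following properties.*

*(i) It satisfies (1.1). If $F$ is symmetric and $E|X|^\eta<\infty$ for some $\eta>0$, then also $nE(\hat\theta_n-\theta)^2\to1/I$.*

*(ii) For every $f_0$ with light tails and all $\beta>1$, $L>0$, $\delta>0$,*

$$\sup_{f\in\Sigma}\Delta_n(\hat\theta_n,f)\sim\inf_T\sup_{f\in\Sigma}\Delta_n(T,f)\sim\rho_n .$$

*Here the infimum is over all estimators, invariant or not, and*

$$\rho_n=\frac13\big(4L(2\beta+1)\big)^{3/(2\beta+1)}\left(\frac{(\beta-1)\,\ell_n}{\pi(\beta+2)\,n}\right)^{\alpha},\qquad \ell_n=\left(\frac{\alpha\log n}{a}\right)^{1/p}. \tag{1.3}$$

*(iii) For every $f_0$ with heavy tails and all $\beta>1$, $L>0$, $\delta>0$, both $\sup_\Sigma\Delta_n(\hat\theta_n,f)$ and $\inf_T\sup_\Sigma\Delta_n(T,f)$ are of exact order $n^{-\alpha'}$, where $1/\alpha'=1/\alpha+1/(\gamma-1)$.*

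Since $f_0\in\Sigma$ for every $\beta$, part (ii) shows that at the normal or logistic density our estimator loses only $O(n^\varepsilon)$ observations for every $\varepsilon>0$. When $I=\infty$ we claim nothing beyond (i).

The first order theory began with Stein [20]. Besides [21], see Beran [1], Bickel [2], Schick [19] and, for log-concave densities, Laha [15]. Klaassen [14] showed that an efficient estimator yields a consistent estimator of the influence function. Proposition 6.1 is a quantitative form of his idea.

Faraway [7] and Jin [13] chose the smoothing parameters of adaptive estimators from the data. Mammen and Park [16] studied the higher order behavior of kernel based adaptive estimators and the best choice of their bandwidths. Theorem 1.1 compares our estimator with all estimators, and we know of no earlier exact second order minimax result for this model.

The closest work is that of Dalalyan, Golubev and Tsybakov [6]. They found the second order minimax risk for the shift of a periodic symmetric signal in Gaussian white noise, and Dalalyan [5] attained it adaptively. (Golubev and Härdle [9] had treated partially linear models.) The link between the second order term and Pinsker's [18] filter for a derivative comes from [6]. Formula (1.3) has the same form as theirs, with $2f^{1/2}$ as the signal and $\ell_n$ in place of the half period. The effect of the tails has no counterpart in the periodic model. Roughly, each unit of length on which $f_0$ exceeds $\rho_n$ costs the same amount, however little probability it carries. This accounts for the logarithm in (ii) and for the change of exponent in (iii).

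Recent work has concentrated on finite samples. For symmetric distributions with finite variance, Gupta, Lee and Price [10] obtained a deviation bound in terms of a smoothed Fisher information, with relative error of order $n^{-1/13}$ at a fixed confidence level. Under shape restrictions, Compton and Valiant [3] attained the two-point testing rate up to logarithms, and Wang and Gao [23] attained it up to constants. These results neither contain Theorem 1.1 nor follow from it.

We now describe the estimator. If $t$ is a preliminary estimator and $\psi$ is odd, one Newton step gives $t+\sum\psi(Y_i-t)/\sum\psi'(Y_i-t)$. Its gap (1.2) should be about $\|\psi-s\|_F^2$, where $\|\cdot\|_F$ is the norm of $L^2(F)$. Different choices of $\psi$ can be compared by means of Cox's [4] identity, valid for $I<\infty$ and bounded $\psi,\psi'$:

$$Q(\psi):=E\big(\psi^2(X)-2\psi'(X)\big)=\|\psi-s\|_F^2-I. \tag{1.4}$$

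To reach the constant in (1.3), almost all observations must be used both in estimating $s$ and in the Newton step. We arrange this by sample splitting, as in [14] and [19], and by estimating $s$ from absolute residuals only (compare [22], Section 25.8). As in [21], we add a little noise and then integrate it out. Here its purpose is to make different parts of the sample contribute almost orthogonal errors.

Let $\mathscr K$ be the class of real even kernels $K$ such that $\hat K$ is infinitely differentiable, has compact support, and equals $1$ near the origin. Write $K_h(x)=K(x/h)/h$. We fix the following once and for all.

- A kernel $V\in\mathscr K$ with $\hat V=1$ on $[-\frac12,\frac12]$ and $\hat V=0$ off $[-1,1]$.
- A sequence in $\mathscr K$, called the *listed* kernels. For every integer $r\ge2$, their transforms are to include a uniformly dense subset of $\{\hat K:K\in\mathscr K,\ \hat K=1\text{ on }[-1/r,1/r],\ \hat K=0\text{ off }[-r,r]\}$.
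- An infinitely differentiable $\chi$ with $0\le\chi\le1$, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.
- An enumeration $\xi_1=0,\xi_2,\dots$ of the finite sums $\sum a_l\sin(b_lx)$ with rational $a_l,b_l$.

The construction applies to large $n$; for the remaining $n$ use the sample mean. Let $J=\lceil\log n\rceil$ and $m=2\lfloor n/(2J+4)\rfloor$. Take disjoint blocks $B_{-1},B_0,B_1,\dots,B_J$ of $m$ consecutive indices.

Divide the observations in $B_{-1}$ into disjoint pairs. Let $t$ be the median of the pair averages, as in Minton and Price [17]. If fewer than $m^{1/2}$ pair differences are nonzero, put $\sigma=0$ and $T_n=t$. Otherwise let $\sigma$ be the median of the nonzero absolute differences, and set

$$Z_i=Y_i-t+U_i,\qquad w=\sigma n^{-1/2}(\log n)^4,$$

where the $U_i/w$ are uniform on $[-1,1]$ and independent of each other and of the sample.

For $1\le j\le J$ we form a list of odd functions, called *candidates*. Each is bounded and has Fourier transform supported in a specified interval $[-W,W]$. The first candidates are $\sigma^{-1}\xi_i(x/\sigma)$, $i\le n$, with $W$ the largest frequency present ($W=0$ for $i=1$). The others are built from the $N=(J-1)m$ indices in $B_1\cup\dots\cup B_J$ that are outside $B_j$:

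$$f_n(x)=\frac1{2N}\sum_i\big[K_h(x-Z_i)+K_h(x+Z_i)\big],\qquad\tilde\psi=-\chi(f_n/\tau)\frac{f_n'}{f_n},\qquad\psi=V_{h'}*\tilde\psi . \tag{1.5}$$

Here $\tilde\psi=0$ where $f_n\le\tau$, and $W=1/h'$. The kernel $K$ runs through the first $n$ listed kernels, and each of $h/\sigma$, $h'/\sigma$, $\sigma\tau$ runs through $1,\frac12,\dots,\frac1n$.

Define

$$\kappa(\psi)=(1+\sigma\sup|\psi|)(1+\sigma W),\qquad\operatorname{pen}(\psi)=\frac{\kappa(\psi)^{5/2}}{n\sigma^2},$$

and *retain* only the candidates with $\kappa\le n^{1/3}(\log n)^{-3}$. Let $\psi_j$ be the first retained candidate that minimizes

$$Q_n(\psi)=\frac1m\sum_{i\in B_0}\big(\psi^2(Z_i)-2\psi'(Z_i)\big)+\operatorname{pen}(\psi).$$

Put $\kappa_j=\kappa(\psi_j)$ and

$$A_j=\max\Big\{\frac1m\sum_{i\in B_0}\psi_j'(Z_i),\ \frac1{\sigma^2\log n}\Big\},\qquad\varphi_j=\frac{\psi_j}{A_j},\qquad T_n=t+\frac1{Jm}\sum_{j=1}^J\sum_{i\in B_j}\varphi_j(Z_i). \tag{1.6}$$

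Note that $|\varphi_j|\le n\sigma$. Finally, $\hat\theta_n$ is obtained from $T_n$ by integrating out the $U_i$ and averaging over the $n$ cyclic permutations of the sample. It is nonrandomized, translation invariant and scale invariant. The construction is designed for the proofs, and we make no claim about samples of moderate size.

Sections 2 and 3 treat the bias and variance of (1.5). Section 4 reduces the error of $T_n$ to that of $\varphi_1$. Section 5 proves (i) and the upper bounds in (ii) and (iii). Section 6 proves the lower bounds.

Throughout, $C$ denotes a positive constant and $\Lambda$ a constant times a power of $\log n$. Both may change from line to line. They, and all $o$ and $O$ terms, may depend on fixed parameters, but they are uniform over the class of densities under discussion. A sequence is *negligible* if it is $O(n^{-r})$ for every $r$. Inequalities are asserted for large $n$. We write $\|\cdot\|_2$ for the norm of $L^2(dx)$ and $|\Omega|$ for the Lebesgue measure of $\Omega$.

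## 2. Properties of the smoothed density

Fix $M\ge1$. Let $\mathscr R$ be the class of positive, symmetric, absolutely continuous densities such that

$$f\le M,\qquad E|X|^{1/M}\le M,\qquad|s|\le M(1+|\log f|)^M\ \text{ a.e.}$$

For $f_0$ with light or heavy tails, all derivatives of $g_0=f_0^{1/2}$ are square integrable. Each $\Sigma$ in Theorem 1.1 is contained in $\{f\in\mathscr R:\|g\|_{(\beta)}\le M\}$ for a suitable $M$.

In this section $f\in\mathscr R$, $c>0$ is fixed, $0<h\le n^{-c}$ and $n^{-C}\le\tau\le1$. We write

$$q=(f+\tau)^{1/2},\qquad\Omega=\{f\ge\tau/2\},\qquad\|u\|_\Omega^2=\int_\Omega u^2/f .$$

**Proposition 2.1.** *We have $1/C\le I\le C$ and, for some $\eta>0$,*

$$\tau|\Omega|+\int_{f<3\tau}s^2f\le C\tau^\eta. \tag{2.1}$$

*Moreover*

$$|g'|\le\Lambda q,\qquad|f'|\le\Lambda q^2,\qquad q(x+y)\le C(1+|y|/h)^Cq(x). \tag{2.2}$$

**Proof.** Hölder's inequality and the moment bound give $\int f^{1-2\eta}\le C$ for small $\eta$. Also $s^2f\le Cf^{1-\eta}$. These facts give (2.1) and $I\le C$. The moment bound puts half the mass in a fixed interval, so $1/C\le\sup f\le\int|f'|\le I^{1/2}$.

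The function $u^{1/2}(1+|\log u|)^M$ is increasing near zero. Treating $f\ge n^{-C}$ and $f<n^{-C}$ separately, we get $|g'|=|s|g/2\le\Lambda q$. Hence $|f'|\le\Lambda q^2$ and $|(\log q)'|\le\Lambda$. Thus $q(x+y)\le2q(x)$ for $|y|\le n^{-c/2}$. For larger $|y|$ we have $|y|/h\ge n^{c/2}$, while $q(x+y)/q(x)\le n^C$. ∎

It follows from (2.2) that

$$|g(x+y)-g(x)|\le\Lambda|y|(1+|y|/h)^Cq(x), \tag{2.3}$$

and that the same inequality holds with $f,q^2$ in place of $g,q$.

**Proposition 2.2.** *If $u$ is a Borel function with $|u|\le n^2$, and $|y|\le n^{-c}$, then*

$$|Eu(X+y)-Eu(X)|\le\Lambda|y|\,E|u(X)|+n^{-8}.$$

**Proof.** Take $\tau=n^{-11M-11}$. Since $|(\log q)'|\le\Lambda$, we have $|f(x-y)-f(x)|\le\Lambda|y|(f(x)+\tau)$. Multiply by $|u(x)|$ and integrate over $|x|\le n^{11M}$. Each of the two densities has mass $O(n^{-11})$ outside this interval. ∎

**Proposition 2.3.** *Let $K\in\mathscr K$, $\beta>1$ and $\|g\|_{(\beta)}\le M$. Then*

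$$\|K_h*f-f\|_\Omega\le Ch^\beta,\qquad\|K_h*f'-f'\|_\Omega\le2\|K_h*g'-g'\|_2+\Lambda h^\beta .$$

**Proof.** Write $Hu=K_h*u-u$. By (2.2), Young's inequality, and the bound $q^2\le3f$ on $\Omega$,

$$\|Hu\|_\Omega\le C\|u/q\|_2. \tag{2.4}$$

Put $g_1=V_{Ch}*g$ and $g_2=g-g_1$, where $C$ is so large that $\hat K=1$ on $[-2/C,2/C]$. Then $Hg_1=0$ and $H(g_1^2)=0$. Plancherel's theorem gives $\|g_2\|_2\le Ch^\beta$ and $\|g_2'\|_2\le Ch^{\beta-1}$. From (2.2) we get $|g_1|\le Cq$ and $|g_1'|\le\Lambda q$. Now

$$Hf=H\big((g+g_1)g_2\big),\qquad Hf'=2H(gg_2')+2H(g_1'g_2).$$

So (2.4) gives the first assertion, and also $\|H(g_1'g_2)\|_\Omega\le\Lambda h^\beta$. Finally,

$$H(gg_2')(x)-g(x)Hg_2'(x)=\int K_h(y)\big(g(x-y)-g(x)\big)g_2'(x-y)\,dy .$$

By (2.3) and Young's inequality, this function has $\Omega$-norm at most $\Lambda h\|g_2'\|_2\le\Lambda h^\beta$. Since $Hg_2'=Hg'$ and $\|gHg'\|_\Omega\le\|Hg'\|_2$, the second assertion follows. ∎

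## 3. Properties of the empirical score

If $X=0$ almost surely then $\hat\theta_n=\theta$, so we exclude this case. Put $e=t-\theta$.

**Proposition 3.1.** *For every nondegenerate symmetric $F$ and a suitable $C$, the event*

$$\mathscr E=\{|e|\le n^{-1/2}(\log n)^2,\ 1/C\le\sigma\le C\}$$

*fails with negligible probability. If $E|X|^\eta<\infty$ for some $\eta>0$, then $E[(T_n-\theta)^2;\mathscr E^c]$ is negligible. Both statements are uniform over $\mathscr R$.*

**Proof.** Choose $b$ with $P(|X|\le b)\ge\frac12$. For $0<u\le b$, cut $[-b,b]$ into at most $2b/u$ intervals of length at most $2u$. Symmetry and Schwarz's inequality give

$$P(|X_1+X_2|\le2u)=P(|X_1-X_2|\le2u)\ge u/(8b).$$

Hence $P((X_1+X_2)/2>u)\le\frac12-u/(16b)$, and Hoeffding's inequality gives $P(|e|>u)\le2\exp(-mu^2/C)$.

Next choose $C$ so that $|X_1-X_2|$, given that it is nonzero, lies in $[1/C,C]$ with probability at least $\frac34$. Hoeffding's inequality then shows that $\sigma\in[1/C,C]$ except with probability exponentially small in $m$. Over $\mathscr R$, the bounds on $f$ and $E|X|^{1/M}$ make these choices uniform.

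For the second statement, note that $|T_n-\theta|\le|e|+n\sigma$. Both $|e|$ and $\sigma/2$ are at most the $r$th largest of the $|X_i|$, $i\in B_{-1}$, where $r=\lceil m^{1/2}/2\rceil$. That variable exceeds $x$ with probability at most $(mx^{-\eta}E|X|^\eta)^r$, so its fourth moment is at most $n^C$. Now apply Schwarz's inequality. ∎

From here through Section 5, statements about the candidates and $T_n$ are conditional on the observations in $B_{-1}$ unless we say otherwise. They hold uniformly over outcomes in $\mathscr E$. Thus $Z_i=X_i+D_i$, where $D_i=U_i-e$ is independent of $X_i$ and $|D_i|\le2w\le\Lambda n^{-1/2}$. We write $Z=X+U-e$ for an independent copy.

A candidate satisfies $\sup|\psi^{(r)}|\le W^r\sup|\psi|$, by Bernstein's inequality for band-limited functions. Therefore

$$W\le C\kappa,\qquad|\psi|\le C\kappa,\qquad|\psi^{(r)}|\le C\kappa^r\quad(r=1,2,3). \tag{3.1}$$

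Now fix a listed kernel $K$. Let $h=h_n$ and $\tau=\tau_n$ satisfy

$$h\le n^{-c},\qquad(\Lambda nh^3)^{-1}\le\tau\le n^{-c} \tag{3.2}$$

for some $c>0$. Define $\Gamma(\psi)=\|\psi-s\|_F^2+\operatorname{pen}(\psi)$ and

$$R(f)=\left[\Big(4\|K_h*g'-g'\|_2^2+\frac{|\Omega|\,\|K'\|_2^2}{2nh^3}\Big)^{1/2}+\Big(\int_{f<3\tau}s^2f\Big)^{1/2}\right]^2. \tag{3.3}$$

On $\mathscr R$ we have $|\Omega|\ge1/C$, and hence $R(f)\ge1/(Cnh^3)$.

**Proposition 3.2.** *Let $f\in\mathscr R$, $\beta>1$ and $\|g\|_{(\beta)}\le M$, and assume (3.2). There are a candidate $\psi^*$ for $j=1$ and an event $\mathscr G$, failing with negligible probability, such that on $\mathscr G$ the candidate is retained and $\Gamma(\psi^*)=o(1)$. Moreover*

$$E[\Gamma(\psi^*);\mathscr G]\le(1+o(1))R(f)+o(h^{2\beta-2}).$$

**Proof.** Fix a small $\varepsilon>0$. In (1.5) use $K$ and the grid values nearest to $h$, $\tau$ and $h'=h^{1+\varepsilon}$. Rounding multiplies each of these by $1+o(1)$. Since $\hat K$ is smooth, compactly supported and constant near zero, rounding changes $\|K_h*g'-g'\|_2$ by $o(h^{\beta-1})$. We therefore keep the same letters for the rounded values. The sets $\Omega$ and $\{f<3\tau\}$ keep their original definitions.

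We have $Ef_n=K_h*\bar f$, where $\bar f=\nu*f$ and $\nu$ is the law of $D_i$ with a random sign attached. The measure $\nu$ is carried by $[-2w,2w]$, and $w=o(h)$. By (2.2), $\operatorname{Var}f_n^{(r)}(x)\le Cq^2(x)/(nh^{2r+1})$. Also $nhq^2\ge1$. Bernstein's exponential inequality therefore gives, for each fixed $r\ge0$ and apart from negligible probability,

$$|f_n^{(r)}(x)-Ef_n^{(r)}(x)|\le\Lambda h^{-r}(nh)^{-1/2}q(x)\qquad\text{for all }x. \tag{3.4}$$

To obtain uniformity in $x$, use a polynomially fine grid in $|x|\le n^{b}$. Outside that interval, the moment bound and the decay of $K$ make both terms on the left smaller than $n^{-2}$, except on an event whose probability is below any prescribed power of $1/n$ when $b$ is large. Let $\mathscr G$ be the event that (3.4) holds for $r\le r_0+1$, where $r_0$ is a large fixed integer.

By (2.2) and (2.3), $|Ef_n-f|\le\Lambda hq^2$, and $|Ef_n^{(r)}|\le\Lambda h^{1-r}q^2$ for $r\ge1$. By (3.2), $(nh)^{-1/2}\le\Lambda hq$. So on $\mathscr G$

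$$|f_n-f|\le\Lambda hq^2,\qquad|f_n^{(r)}|\le\Lambda h^{1-r}q^2\quad(1\le r\le r_0+1).$$

Consequently $\tilde\psi=0$ off $\Omega$, $f_n/f=1+o(1)$ on $\Omega$, and $\chi(f_n/\tau)=1$ where $f\ge3\tau$. The chain rule gives $|\tilde\psi^{(r)}|\le\Lambda h^{-r}$ for $0\le r\le r_0$.

All moments of $V$ of positive order vanish. Taylor's formula therefore gives $|\psi^*-\tilde\psi|\le\Lambda h^{\varepsilon r_0}\le1/n$. Furthermore $\kappa(\psi^*)\le\Lambda h^{-1-\varepsilon}$, and $h^{-3}\le\Lambda n^{1-c}$ by (3.2). If $\varepsilon$ is small, it follows that $\psi^*$ is retained and that $\operatorname{pen}(\psi^*)=o(1/(nh^3))$.

It remains to bound $\|\tilde\psi-s\|_F$. With $\chi$ standing for $\chi(f_n/\tau)$,

$$\tilde\psi-s=-\chi\,\frac{(f_n'-f')+s(f_n-f)}{f_n}-(1-\chi)s .$$

By (2.2), replacing $\bar f$ by $f$ changes $Ef_n^{(r)}$ by at most $\Lambda n^{-1/2}h^{-r}$ in $\Omega$-norm, for $r=0,1$. Also $|s|\le\Lambda$ on $\Omega$. Using (3.4) and Proposition 2.3 for $f_n-f$, we find that on $\mathscr G$

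$$\|\tilde\psi-s\|_F\le(1+o(1))\|f_n'-f'\|_\Omega+\Big(\int_{f<3\tau}s^2f\Big)^{1/2}+\Lambda h^\beta+\Lambda\Big(\frac{|\Omega|}{nh}\Big)^{1/2}. \tag{3.5}$$

The same results give $\|f_n'-f'\|_\Omega^2\le\Lambda(h^{2\beta-2}+\tau|\Omega|)$ on $\mathscr G$. Together with (2.1), this shows that $\Gamma(\psi^*)=o(1)$ there.

For the expectation, Proposition 2.3 gives

$$\|Ef_n'-f'\|_\Omega\le2\|K_h*g'-g'\|_2+\Lambda h^\beta+\Lambda(nh^2)^{-1/2}.$$

For the variance we have

$$2N\operatorname{Var}f_n'(x)\le\int K_h'(x-z)^2\bar f(z)\,dz+\int|K_h'(x-z)K_h'(x+z)|\bar f(z)\,dz .$$

On $\Omega$ the first integral is $(1+o(1))h^{-3}\|K'\|_2^2f(x)$, by (2.3). In the second integral $\bar f(z)\le C(1+|x-z|/h)^Cf(x)$. Dividing it by $f(x)$ and integrating over $\Omega$ therefore gives $O(h^{-2})$. Since $N\sim n$,

$$E\|f_n'-Ef_n'\|_\Omega^2\le(1+o(1))\frac{|\Omega|\,\|K'\|_2^2}{2nh^3}.$$

The result now follows from (3.5) and Minkowski's inequality. ∎

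## 4. One-step estimators

The first result is a standard form of the information identity, and it is unconditional. Let $S=\sum_1^ns(X_i)$.

**Proposition 4.1.** *Let $I<\infty$, and let $T$ be an estimator whose quadratic risk is bounded in $\theta$. Then its bias $b$ is differentiable, and $1+b'(\theta)=E_\theta[(T-\theta)S]$. If $T$ is also translation invariant, then*

$$\Delta_n(T,f)=nI^2E\Big(T-\theta-\frac S{nI}\Big)^2. \tag{4.1}$$

**Proof.** The square root $r_\theta$ of the joint density is differentiable in $L^2$, with derivative $Sr_\theta/2$. The function $Tr_\theta$ is locally bounded in $L^2$, and hence weakly continuous in $\theta$. Divide the identity

$$E_{\theta'}T-E_\theta T=\int T(r_{\theta'}+r_\theta)(r_{\theta'}-r_\theta)$$

by $\theta'-\theta$ and let $\theta'\to\theta$. Since $ES=0$, this gives the first assertion. For invariant $T$ we have $b'=0$, and (4.1) follows from $ES^2=nI$. ∎

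For an odd function $\varphi\in L^2(F)$, let $\bar\varphi$ be the average of $\varphi(X_i)$ over $B_1\cup\dots\cup B_J$. Averaging $\bar\varphi$ over the cyclic permutations gives $n^{-1}\sum_1^n\varphi(X_i)$. Jensen's inequality thus gives the unconditional bound

$$E\Big(\hat\theta_n-\theta-\frac1n\sum_1^n\varphi(X_i)\Big)^2\le E(T_n-\theta-\bar\varphi)^2. \tag{4.2}$$

This is why setting aside $B_{-1}$ and $B_0$ does no harm at second order.

There are at most $n^4+n$ candidates for each $j$, and they are independent of $B_0$. By Hoeffding's inequality, apart from negligible probability, they all satisfy

$$\Big|\frac1m\sum_{i\in B_0}\psi'(Z_i)-E\psi'(Z)\Big|\le\Lambda\kappa(\psi)n^{-1/2}. \tag{4.3}$$

Here and below, an expectation over $Z$ or $X$ treats the candidate as fixed. Put $\mu_j=E\varphi_j(Z)$ in this sense, and write $\|\cdot\|$ for the root mean square of a random variable.

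**Proposition 4.2.** *For every nondegenerate symmetric $F$ and every odd $\varphi\in L^2(F)$,*

$$n^{1/2}\|T_n-\theta-\bar\varphi\|\le(1+o(1))\big(E\|\varphi_1-\varphi\|_F^2\big)^{1/2}+\Lambda n^{-1/2}\|\kappa_1\|+n^{1/2}\|e+\mu_1\|. \tag{4.4}$$

*Whenever (4.3) holds and $A_1\ge1/C$,*

$$n^{1/2}|e+\mu_1|\le\Lambda n^{-1/2}\kappa_1+Cn^{-1}(\log n)^6\min(\kappa_1^3,\ \kappa_1^2I^{1/2}). \tag{4.5}$$

**Proof.** Write $T_n-\theta-\bar\varphi=R_1+R_2+R_3$, where

$$R_1=\frac1{Jm}\sum_j\sum_{i\in B_j}(\varphi_j-\varphi)(X_i),\qquad R_2=\frac1{Jm}\sum_j\sum_{i\in B_j}\big(\varphi_j(Z_i)-\varphi_j(X_i)-\mu_j\big),$$

and $R_3=J^{-1}\sum_j(e+\mu_j)$. The blocks play symmetric roles, so $\|R_3\|\le\|e+\mu_1\|$.

The function $\varphi_j$ is odd and independent of block $j$. Given the data outside that block, the terms of $R_2$ with $i\in B_j$ are independent, centered, and bounded by $\Lambda\kappa_jn^{-1/2}$. The triangle inequality over $j$ gives $\|R_2\|\le\Lambda(mn)^{-1/2}\|\kappa_1\|$.

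For $R_1$, call $i$ *interior* if $|D_i|\le w-|e|$. This event is independent of $X_i$ and has probability $1-|e|/w$. Given the event, $D_i$ is symmetric. Fix $i$, and replace $(X_i,D_i)$ by $(-X_i,-D_i)$ whenever $i$ is interior. This transformation preserves the joint distribution. It preserves $|Z_i|$, and hence every $\varphi_j$. It reverses the sign of the $i$th term of $R_1$ when $i$ is interior, and it leaves the other terms unchanged.

The terms of $R_1$, each multiplied by the indicator that its index is interior, are therefore orthogonal, even across blocks. Their contribution to $R_1$ has norm at most $(Jm)^{-1/2}(E\|\varphi_1-\varphi\|_F^2)^{1/2}$.

Within one block, the remaining terms are conditionally independent and centered. Their sum has second moment $m(|e|/w)E\|\varphi_1-\varphi\|_F^2$. Adding the blocks by the triangle inequality, we get

$$\|R_1\|\le(Jm)^{-1/2}\big(1+(J|e|/w)^{1/2}\big)\big(E\|\varphi_1-\varphi\|_F^2\big)^{1/2}.$$

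Since $Jm\sim n$ and $J|e|/w\le C/\log n$, this proves (4.4).

The function $G(y)=E\psi_1(X+U+y)$ is odd. It satisfies $A_1\mu_1=-G(e)$ and $G'(e)=E\psi_1'(Z)$. Therefore

$$A_1(e+\mu_1)=e\big(A_1-G'(e)\big)+\big(eG'(e)-G(e)\big).$$

When $A_1\ge1/C$ the truncation in (1.6) is inactive, so (4.3) bounds the first term. Since $G''(0)=0$, the second term is at most $|e|^3\sup|G'''|$ in absolute value. By (3.1), $|G'''|\le C\kappa_1^3$. If $I<\infty$, one integration by parts gives $|G'''|\le C\kappa_1^2E|s(X)|$. This proves (4.5). ∎

On $\mathscr E$ we always have $|\varphi_1|+|\mu_1|+\kappa_1\le Cn$. Events of negligible probability therefore make negligible contributions to the right side of (4.4).

## 5. Adaptive estimators

**Theorem 5.1.** *Part (i) of Theorem 1.1 holds.*

**Proof.** Let $\psi$ be a retained candidate. The function $y\mapsto E\psi'(X+y)$ is even, so

$$|E\psi'(Z)-E\psi'(X)|\le Cw^2\kappa^3\le C/\log n.$$

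Also $|\psi(Z)-\psi(X)|\le Cw\kappa=o(1)$ and $\operatorname{pen}(\psi)=o(1)$. Apply (4.3) to $\psi'$, and apply Bernstein's exponential inequality to $\psi^2\le C\kappa^2$. Apart from negligible probability, and uniformly over the retained candidates,

$$\frac1m\sum_{B_0}\psi'(Z_i)=E\psi'(X)+o(1),\qquad\frac1m\sum_{B_0}\psi^2(Z_i)=(1+o(1))\|\psi\|_F^2+o(1). \tag{5.1}$$

Huber [12] showed that $I$, finite or not, is the supremum of $(E\psi'(X))^2/E\psi^2(X)$ over continuously differentiable $\psi$ with compact support and $E\psi^2(X)>0$. So for each real $Q_0>-I$ there is such a $\psi$ with $Q(\psi)<Q_0$. We may take it to be odd, since passing to the odd part does not increase $Q$.

Extend this function with a long period and take Fejér means. This shows that, for each $\sigma$, the function and its derivative are bounded pointwise limits of functions $\sigma^{-1}\xi_i(x/\sigma)$ and their derivatives. One of these functions therefore has $Q<Q_0$. By continuity and compactness, finitely many $i$ suffice for all $\sigma\in[1/C,C]$. Thus $Q_n(\psi_1)\le Q_0+o(1)$ whenever (5.1) holds.

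If $I<\infty$, it follows from (1.4) and (5.1) that $\|\psi_1-s\|_F\to0$ and $A_1\to I$. In this case put $\varphi=s/I$. If $I=\infty$, it follows that $A_1\to\infty$ and $\|\psi_1\|_F^2\le CA_1$. In this case put $\varphi=0$. In both cases $\|\varphi_1-\varphi\|_F\to0$. Since $\kappa_1^3\le n(\log n)^{-9}$, Proposition 4.2 gives the unconditional relation

$$nE[(T_n-\theta-\bar\varphi)^2;\mathscr E]\to0. \tag{5.2}$$

With probability tending to one, $\mathscr E$ holds for all $n$ cyclic permutations. Apply Jensen's inequality as in (4.2), with the indicator of $\mathscr E$ included. We obtain $\hat\theta_n-\theta=n^{-1}\sum\varphi(X_i)+o_p(n^{-1/2})$, which implies (1.1). Under the moment condition, Proposition 3.1 removes $\mathscr E$ from (5.2), since $\bar\varphi$ is independent of $\mathscr E$. Then (4.2) gives convergence of the second moment. ∎

On $\mathscr R$ the choice of $\psi_1$ is much more accurate than (5.1) shows.

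**Proposition 5.1.** *Let $f\in\mathscr R$ and $0<\varepsilon<1$. Apart from negligible probability, every retained candidate $\psi^*$ for $j=1$ satisfies*

$$\Gamma(\psi_1)\le(1+o(1))\Gamma(\psi^*)+n^{\varepsilon-1}.$$

**Proof.** For two retained candidates $\psi$ and $\psi^*$, put $d=\psi-\psi^*$ and $\bar\kappa=\max(\kappa(\psi),\kappa(\psi^*),n^{\varepsilon/3})$. By (3.1), $d=V_b*d$ with $b=1/(C\bar\kappa)$ and $C$ large. Hence

$$\|d'\|_F\le\int|V_b'(y)|\,\|d(\cdot-y)\|_F\,dy\le C\bar\kappa\|d\|_F+n^{-3}.$$

Here we used Proposition 2.2 for $|y|\le n^{-\varepsilon/6}$, and the rapid decay of $V'$ for other $y$.

The function $u=d(\psi+\psi^*)-2d'$ therefore satisfies $|u|\le C\bar\kappa^2$ and $\|u\|_F\le C\bar\kappa\|d\|_F+2n^{-3}$. Apply Proposition 2.2 to $u$ and $u^2$, and then apply Bernstein's exponential inequality. Apart from negligible probability, for all pairs of retained candidates,

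$$\Big|\frac1m\sum_{B_0}u(Z_i)-Eu(X)\Big|\le\Lambda\Big(\frac{\bar\kappa\|d\|_F}{n^{1/2}}+\frac{\bar\kappa^2}n\Big)\le\frac{\|d\|_F^2+\bar\kappa^{5/2}/n}{\log n}.$$

The last numerator is at most $C(\Gamma(\psi)+\Gamma(\psi^*)+n^{\varepsilon-1})$. By (1.4), the left side equals $|Q_n(\psi)-Q_n(\psi^*)-\Gamma(\psi)+\Gamma(\psi^*)|$. Take $\psi=\psi_1$ and use $Q_n(\psi_1)\le Q_n(\psi^*)$. ∎

**Theorem 5.2.** *Let $K$ be a listed kernel, let $\beta>1$, and let $h,\tau$ satisfy (3.2). Uniformly over $f\in\mathscr R$ with $\|g\|_{(\beta)}\le M$,*

$$\Delta_n(\hat\theta_n,f)\le(1+o(1))R(f)+o(h^{2\beta-2}).$$

**Proof.** Work on the event $\mathscr G'$ on which $\mathscr G$, (4.3) and the conclusion of Proposition 5.1 all hold, with $\varepsilon<\min(1,3c)$. Then $n^{\varepsilon-1}=o(R(f))$ and $\Gamma(\psi_1)=o(1)$. In particular $\langle\psi_1,s\rangle_F=I+o(1)$. Proposition 2.2 and (4.3) give

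$$|A_1-\langle\psi_1,s\rangle_F|\le\Lambda\kappa_1n^{-1/2}.$$

The function $\psi_1/\langle\psi_1,s\rangle_F-s/I$ is the component of $\psi_1-s$ orthogonal to $s$, divided by $\langle\psi_1,s\rangle_F$. Therefore

$$I\|\varphi_1-s/I\|_F\le(1+o(1))\|\psi_1-s\|_F+\Lambda\kappa_1n^{-1/2}.$$

Since $I\le C$, the right side of (4.5) is at most $\Lambda\kappa_1n^{-1/2}$.

Use (4.4) with $\varphi=s/I$, together with $(x+y)^2\le(1+1/\log n)x^2+(1+\log n)y^2$. This gives

$$nI^2\|T_n-\theta-\bar\varphi\|^2\le(1+o(1))E\big[\|\psi_1-s\|_F^2+\Lambda\kappa_1^2/n;\ \mathscr G'\big]+1/n .$$

We have $\Lambda\kappa_1^2/n\le\operatorname{pen}(\psi_1)+\Lambda/n$, with a larger $\Lambda$ on the right. So the last display is at most $(1+o(1))E[\Gamma(\psi_1);\mathscr G']+\Lambda/n$. By Propositions 5.1 and 3.2, this is at most $(1+o(1))R(f)+o(h^{2\beta-2})$. Proposition 3.1 removes the conditioning, and (4.1) and (4.2) complete the proof. ∎

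We now fix notation for the two kinds of tails, which will be used again in Section 6. Put $k=\beta-1$. For light tails, define $h$ by the first equation below. The second equation is then equivalent to (1.3):

$$h^{-(2k+3)}=\frac{4\pi L(k+3)(2k+3)\,n}{k\,\ell_n},\qquad\rho_n=\frac{k\,\ell_n}{3\pi(k+3)\,nh^3}. \tag{5.3}$$

For heavy tails, put

$$\rho_n=n^{-\alpha'},\qquad h=\rho_n^{1/(2k)},\qquad\ell_n=\rho_n^{-1/(\gamma-1)}. \tag{5.4}$$

In this case $nh^3=\ell_n^\gamma$ and $\ell_n/(nh^3)=\rho_n$.

**Theorem 5.3.** *We have $\sup_\Sigma\Delta_n(\hat\theta_n,f)\le(1+o(1))\rho_n$ for light tails, and $\sup_\Sigma\Delta_n(\hat\theta_n,f)=O(\rho_n)$ for heavy tails.*

**Proof.** Consider light tails, and fix $\varepsilon>0$. Pinsker's filter $(1-|\omega|^k)_+$ can be approximated uniformly from above by transforms $\hat K\le1$ of kernels in $\mathscr K$, all supported in $[-2,2]$. Hence there is a listed kernel with

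$$|1-\hat K(\omega)|\le(1+\varepsilon)|\omega|^k,\qquad\|K'\|_2^2\le\frac{1+\varepsilon}\pi\int_0^1x^2(1-x^k)^2dx=\frac{(1+\varepsilon)2k^2}{3\pi(k+3)(2k+3)}.$$

Since $\|g_0\|_{(\beta+1)}<\infty$, it follows that $\|K_h*g'-g'\|_2\le(1+\varepsilon+o(1))L^{1/2}h^k$ on $\Sigma$.

Split $\int_{f<3\tau}s^2f$ at $|x|=C(\log n)^{1/p}$. This shows that, for some $C_0>0$ and all $\tau\ge1/n$, the integral is at most $\tau(\log n)^{C_0}$. Take $\tau=(nh^3)^{-1}(\log n)^{-C_0}$. Then (3.2) holds, and the integral is $o(\rho_n)$. Since $\tau=n^{-\alpha+o(1)}$, we also have $|\Omega|\sim2\ell_n$. By (5.3),

$$R(f)\le\big((1+\varepsilon)^2+o(1)\big)\Big(4Lh^{2k}+\frac{2k^2\ell_n}{3\pi(k+3)(2k+3)nh^3}\Big)=\big((1+\varepsilon)^2+o(1)\big)\rho_n .$$

Apply Theorem 5.2 and let $\varepsilon\to0$.

For heavy tails, take any listed kernel and $\tau=1/(nh^3)=\ell_n^{-\gamma}$. Then $|\Omega|\le C\ell_n$. Since $s$ is bounded, $\int_{f<3\tau}s^2f\le C\ell_n^{1-\gamma}=C\rho_n$. Thus $R(f)=O(\rho_n)$, and Theorem 5.2 applies again. ∎

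## 6. Lower bounds

Let $T$ be any estimator, and put $\Delta^*=\sup_\Sigma\Delta_n(T,f)$. By convexity we may assume that $T$ is nonrandomized.

**Proposition 6.1.** *If $\Delta^*<\infty$, there is an estimator $\phi(x)=\phi(x;X_2,\dots,X_n)$ such that $E\|I\phi-s\|_F^2\le\Delta^*+1/n$ for all $f\in\Sigma$.*

**Proof.** Let $\bar T(x_1,\dots,x_n)$ be the average of $T(\theta+x_1,\dots,\theta+x_n)-\theta$ over $\theta\in[-B,B]$ and over all permutations of the arguments. Put $\bar T=0$ on the null set where the integral diverges.

Evaluate $\bar T$ at $(X_1,\dots,X_n)$. Its second moment is at most the maximal risk of $T$ over $\theta$. By Proposition 4.1, $b'$ is bounded and $E\bar TS=1+(b(B)-b(-B))/(2B)$. The bias is bounded uniformly over $\Sigma$. So if $B$ is large, then for all $f\in\Sigma$

$$nI^2E\big(\bar T-S/(nI)\big)^2\le\Delta^*+1/n .$$

Let $\mathscr H_i$ be the subspace of $L^2(F^n)$ consisting of functions that are odd in $x_i$ and even in each other argument. These subspaces are mutually orthogonal, and $s(X_i)\in\mathscr H_i$. The projection of $\bar T$ on $\mathscr H_i$ is

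$$\bar T_i(x)=2^{-n}\sum_{\epsilon\in\{-1,1\}^n}\epsilon_i\,\bar T(\epsilon_1x_1,\dots,\epsilon_nx_n),$$

which does not depend on $f$. Bessel's inequality and permutation symmetry give

$$nI^2E\big(\bar T-S/(nI)\big)^2\ge E\big(nI\bar T_1-s(X_1)\big)^2 .$$

Take $\phi=n\bar T_1$. ∎

We bound this risk by Pinsker's method [18], using the van Trees inequality (see Gill and Levit [8]). That inequality says the following. Suppose a real parameter has a smooth, compactly supported prior density with Fisher information $i_0$. Suppose the density of the data is smooth in the parameter, with Fisher information at most $i_1$. Then every estimator has Bayes quadratic risk at least $1/(i_0+i_1)$.

Fix a small $\varepsilon>0$. Let $\zeta_j$ be independent, with a common smooth, symmetric, compactly supported density of variance $1$ and Fisher information at most $1+\varepsilon$. A smooth truncation of the normal density, rescaled, will do. Given finitely many smooth, even, compactly supported functions $v_j$ and numbers $\lambda_j>0$, all depending on $n$, set

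$$z_j=\lambda_j\zeta_j,\qquad v=\sum z_jv_j,\qquad f_z=\frac{(g_0+v)^2}{\|g_0+v\|_2^2}.$$

Let $s_0$ and $I_0$ be the score and information of $f_0$.

**Proposition 6.2.** *Suppose that:*

*(a) there are orthonormal $d_j\in L^2(dx)$ and numbers $\omega_j>0$ such that $\int v'd_j=\omega_jz_j$ and $\sum\omega_j^2\lambda_j^2=O(\rho_n)$;*

*(b) uniformly in $z$, $\|v'\|_2^2=O(\rho_n)$ and $\|v\|_2^2+\|s_0v\|_2^2=o(\rho_n)$;*

*(c) on a set of $z$ whose prior probability tends to one, $f_z\in\Sigma$ and $\sup|v/g_0|=o(1)$ uniformly.*

*Then*

$$\Delta^*\ge(1-o(1))\sum_j\frac{4\omega_j^2}{4n\|v_j\|_2^2+(1+\varepsilon)\lambda_j^{-2}}-o(\rho_n). \tag{6.1}$$

**Proof.** The sum is $O(\rho_n)$ by (a), so we may assume that $\Delta^*=O(\rho_n)$. Take $z$ in the set in (c), and let $f=f_z$. Then $f/f_0\to1$ uniformly. Since $\int g_0'v'=-\int g_0''v$,

$$I=\frac{4\|g_0'+v'\|_2^2}{\|g_0+v\|_2^2}=I_0+O(\|v\|_2+\|v'\|_2^2)=I_0+o(\rho_n^{1/2}).$$

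Also $s-s_0=-(2v'+s_0v)/(g_0+v)$, so $\|g_0(s-s_0)+2v'\|_2=o(\rho_n^{1/2})$. Now $I_0\phi-s=(I_0/I)(I\phi-s)+(I_0/I-1)s$. Proposition 6.1 therefore shows that the estimator $y=-g_0(I_0\phi-s_0)/2$ of $v'$ satisfies

$$4E\|y-v'\|_2^2\le\Delta^*+o(\rho_n).$$

Estimate $z_j$ by $\omega_j^{-1}\int yd_j$ (zero if $y\notin L^2$), truncated to the range of $z_j$, and call the result $\tilde z_j$. By Bessel's inequality, $\sum\omega_j^2(\tilde z_j-z_j)^2\le\|y-v'\|_2^2$. By (a), this sum is $O(\rho_n)$ for every $z$, including those outside the set in (c). Its Bayes expectation is thus at most $\Delta^*/4+o(\rho_n)$.

The information on $z_j$ in one observation is at most $4\|v_j\|_2^2/\|g_0+v\|_2^2=(4+o(1))\|v_j\|_2^2$. Apply the van Trees inequality to each $z_j$, conditionally on the other coordinates, and sum over $j$. ∎

**Theorem 6.1.** *We have $\inf_T\sup_\Sigma\Delta_n(T,f)\ge(1-o(1))\rho_n$ for light tails, and $\inf_T\sup_\Sigma\Delta_n(T,f)\ge\rho_n/C$ for heavy tails.*

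**Proof.** Consider light tails, with $h$ as in (5.3). Let $\ell=(1-3\varepsilon)\ell_n$. Let $u$ be smooth and even, with $0\le u\le1$, $u=1$ on $[-1,1]$ and $u=0$ off $[-1-\varepsilon,1+\varepsilon]$. Put $\omega_j=\pi j/\ell$. For those $j$ with $\varepsilon\le h\omega_j\le1-\varepsilon$, set

$$v_j(x)=\ell^{-1/2}u(x/\ell)\cos\omega_jx,\qquad\lambda_j^2=\frac{(h\omega_j)^{-k}-1}{4n}.$$

Condition (a) holds with $d_j=-\ell^{-1/2}\sin\omega_jx$ on $[-\ell,\ell]$ and $d_j=0$ elsewhere. For arbitrary coefficients and each fixed $r\ge0$,

$$\Big\|\sum z_jv_j\Big\|_{(r)}^2\le Ch^{-2r}\sum z_j^2. \tag{6.2}$$

For integer $r$ this follows from the formulas of Leibniz and Parseval, and for other $r$ it follows by interpolation. We have $\sum z_j^2\le C\ell/(nh)\le Ch^2\rho_n$, and $|s_0|\le\Lambda$ on the support of $v$. So (b) holds.

We turn to (c). The smallest $j$ in use tends to infinity. Taking Fourier transforms, we get, uniformly in $j$,

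$$\|v_j\|_{(r)}^2=\big(\tfrac12\|u\|_2^2+o(1)\big)\omega_j^{2r}\le(1+\varepsilon+o(1))\omega_j^{2r},\qquad r=0,\beta .$$

By (5.3), it follows that

$$E\|v\|_{(\beta)}^2\le(1+\varepsilon+o(1))\frac{\ell}{4\pi nh^{2k+3}}\int_0^1(x^{k+2}-x^{2k+2})\,dx=(1+\varepsilon+o(1))(1-3\varepsilon)L .$$

The variable $\|v\|_{(\beta)}^2$ is a nonnegative quadratic form in the $\zeta_j$. Its matrix has bounded trace and, by (6.2), operator norm at most $Ch^{-2\beta}/n=o(1)$. Its variance is at most a constant times the product of these two quantities. Hence $\|v\|_{(\beta)}^2\le(1-\varepsilon)L$ with probability tending to one.

Next, $\sum\lambda_j^2(v_j(x)^2+v_j'(x)^2)\le C\rho_n$ for all $x$. Hoeffding's inequality on a polynomially fine grid gives $\sup(|v|+|v'|)\le\rho_n^{1/2}\log n$ with probability tending to one. On the support of $v$ we have $|x|\le(1-2\varepsilon)\ell_n$, and so $g_0\ge n^c\rho_n^{1/2}$ there for some $c>0$. Thus $v/g_0$, $v'/g_0$ and $s_0v/g_0$ tend to zero uniformly. Since $\|g_0+v\|_2\to1$, all three conditions defining $\Sigma$ hold with probability tending to one. This verifies (c).

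Now $4/(4n+\lambda_j^{-2})=(1-(h\omega_j)^k)/n$. So (6.1) gives

$$\Delta^*\ge\frac{1-3\varepsilon}{1+\varepsilon}\cdot\frac{\ell_n}{\pi nh^3}\int_\varepsilon^{1-\varepsilon}x^2(1-x^k)\,dx-o(\rho_n).$$

As $\varepsilon\to0$ the integral tends to $k/(3(k+3))$. Comparison with (5.3) proves the first assertion.

For heavy tails use (5.4). Let $u$ be a nonzero smooth function with compact support in $(0,1)$. For $1\le j\le\ell_n/h$, put

$$v_j(x)=h^{-1/2}u(|x|/h-j),\qquad\lambda_j=\varepsilon'n^{-1/2},\qquad\omega_j=\|v_j'\|_2,\qquad d_j=v_j'/\omega_j ,$$

where $\varepsilon'>0$. The supports are disjoint, so (6.2) holds again. Since $s_0$ is bounded, (a) and (b) follow. Moreover, for every $z$,

$$\|v\|_{(\beta)}^2\le\frac{C\varepsilon'^2\ell_n}{nh^{2\beta+1}}=C\varepsilon'^2,\qquad|v'|\le C\varepsilon'g_0,\qquad|v|\le C\varepsilon'hg_0 .$$

The last two bounds hold because $(nh^3)^{-1/2}=\ell_n^{-\gamma/2}\le Cg_0$ on the support of $v$. Thus (c) holds if $\varepsilon'$ is small enough. Each $\omega_j$ is a fixed multiple of $1/h$, so the sum in (6.1) is at least $\ell_n/(Cnh^3)=\rho_n/C$. ∎

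Theorem 1.1 follows from Theorems 5.1, 5.3 and 6.1.
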